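# A Short Proof of the Convergence Bounds for Randomized and Greedy Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer and Szyld bounded the convergence rates of randomized and of greedy relaxation for non-Hermitian linear systems in weighted $\ell_1$-norms. They also showed that the best bounds for the two methods coincide. We prove their theorem, for all probabilities and greedy weights and with the same constants, by one argument of a few lines which needs no auxiliary lemma. Each index receives a score such that the residual norm is the mean score, and a relaxation lowers the norm by at least a fixed multiple of the score picked. The random pick achieves the mean score in expectation, and the greedy pick achieves the largest score. The same device covers Hermitian positive definite matrices. Bounds for H-matrices follow by a change of weights.

## 1 Introduction

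Relaxation methods solve a nonsingular linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1}$$

by correcting one unknown at a time; see, e.g., [13]. The unknown can be taken in cyclic order as in Gauss-Seidel, drawn at random, or picked greedily from the residual as in Gauss-Southwell.

For $A$ Hermitian and positive definite (hpd), convergence rates for the random order are due to Leventhal and Lewis [11]. Griebel and Oswald [9] treated both the random and the greedy order for Schwarz methods. Asynchronous and adaptive variants are analyzed in [2, 4, 5], again for positive definite matrices.

Frommer and Szyld [6] obtained such rates for non-Hermitian problems whose iteration matrix contracts in a weighted $\ell_1$-norm. Their main result is [6, Theorem 4]. Its proof first estimates the effect of one relaxation. It then gives four arguments: a bound and an optimization of that bound for each of the two methods. Both greedy arguments rest on a separately proved lemma about harmonic and arithmetic means. We know of no other proof of the full theorem. In this note we show that, after a suitable normalization, the two methods need no separate treatment and the lemma is not required.

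We keep the setting of [6]. A splitting $A=M-N$ turns (1) into $x=Hx+c$, with $H=M^{-1}N$ and $c=M^{-1}b$. The residual and the preconditioned residual of an iterate $x^k$ are

$$r^k=b-Ax^k,\qquad \hat r^k=M^{-1}r^k=Hx^k+c-x^k .$$

To *relax* component $i$ is to replace $x_i^k$ by $(Hx^k+c)_i$. With $e_i$ the $i$th unit vector, this reads

$$x^{k+1}=x^k+\hat r^k_i\,e_i . \tag{2}$$

> **Algorithm 1 (randomized relaxation).** Fix probabilities $p_j>0$ with $\sum_j p_j=1$. For $k=0,1,\dots$, draw $i$ with probability $p_i$, independently of earlier draws, and perform (2).

> **Algorithm 2 (greedy relaxation).** Fix weights $\beta_j>0$ and one of the two pick rules below. For $k=0,1,\dots$, take any $i$ satisfying that rule and perform (2).

The pick rules are

$$\beta_i|r_i^k|=\max_j\beta_j|r_j^k| \tag{3}$$

and

$$\beta_i|\hat r_i^k|=\max_j\beta_j|\hat r_j^k| . \tag{4}$$

Write $A=D-B$ with $D$ the diagonal of $A$. The choice $M=D/\omega$ gives

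$$H=H_\omega=(1-\omega)I+\omega D^{-1}B,\qquad \hat r^k=\omega D^{-1}r^k . \tag{5}$$

The two algorithms are then the relaxed randomized Gauss-Seidel method and the relaxed Gauss-Southwell method.

Two ingredients of our proof are known. The estimate for one relaxation is inequality (24) of [6]. The same accounting of the $\ell_1$-norm of the residual is familiar from push methods for PageRank and related problems [1, 7, 10]. Comparing a greedy rule with a random one through "maximum $\ge$ mean" is also standard [8, 12], and [6, Lemma 1] is a form of that inequality.

The standard comparison applies when the greedy rule maximizes the guaranteed decrease, which is not the case for general weights $\beta_j$. Our contribution is to weaken the guaranteed decrease *before* the index is picked. This can be done so that the given rule maximizes the weakened quantity, whatever the weights, and with no loss in the final constant.

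We proceed as follows. Section 2 shows the device in the hpd case. Section 3, which can be read independently, proves the main theorem. Section 4 applies it to H-matrices and corrects two statements of [6]. References to numbered items of [6] are to its arXiv version.

## 2 The Hermitian positive definite case

Let $x^*$ solve (1), and let $\|x\|_A^2=\langle Ax,x\rangle$. The following is [6, Theorem 2], which builds on [9, 11].

**Theorem 1.** *Let $A$ be hpd with smallest eigenvalue $\lambda_{\min}$, and let $H=H_\omega$ with $0<\omega<2$. For a positive probability vector $q$ put*

$$\alpha(q)=\omega(2-\omega)\lambda_{\min}\min_j\frac{q_j}{a_{jj}} .$$

*(i) The iterates of Algorithm 1 satisfy*

$$\mathbb E\big(\|x^k-x^*\|_A^2\big)\le(1-\alpha(p))^k\,\|x^0-x^*\|_A^2 .$$

*(ii) The iterates of Algorithm 2 with rule (3) satisfy*

$$\|x^k-x^*\|_A^2\le(1-\alpha(\pi))^k\,\|x^0-x^*\|_A^2,\qquad\text{where }\ \pi_j=\frac{\beta_j^{-2}}{\sum_\ell\beta_\ell^{-2}} .$$

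*The largest value of $\alpha(p)$ and of $\alpha(\pi)$ is $\omega(2-\omega)\lambda_{\min}/\operatorname{tr}(A)$. It is attained for $p_j=a_{jj}/\operatorname{tr}(A)$ and for $\beta_j=a_{jj}^{-1/2}$, respectively.*

*Proof.* Let $q=p$ in (i) and $q=\pi$ in (ii). Then $\alpha=\alpha(q)\in(0,1]$, since $\lambda_{\min}\le a_{jj}$. Given $x^k$, write $r=r^k$ and give index $j$ the score $s_j=|r_j|^2/(\lambda_{\min}q_j)$. The mean score satisfies

$$\sum_jq_js_j=\frac{\|r\|_2^2}{\lambda_{\min}}\ge\langle A^{-1}r,r\rangle=\|x^k-x^*\|_A^2 .$$

Relaxing component $i$ adds $(\omega r_i/a_{ii})e_i$ to $x^k$. Expanding the square gives

$$\|x^{k+1}-x^*\|_A^2=\|x^k-x^*\|_A^2-\omega(2-\omega)\frac{|r_i|^2}{a_{ii}}\le\|x^k-x^*\|_A^2-\alpha s_i .$$

In (i), the expected value of $s_i$ is the mean score. In (ii), $s_j$ is proportional to $\beta_j^2|r_j|^2$, so $s_i$ is the largest score and hence at least the mean. Both bounds follow by induction on $k$.

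Summing $\alpha a_{jj}\le\omega(2-\omega)\lambda_{\min}q_j$ over $j$ gives $\alpha\le\omega(2-\omega)\lambda_{\min}/\operatorname{tr}(A)$. Equality holds when $q_j$ is proportional to $a_{jj}$, as it is for both stated choices. ∎

## 3 The non-Hermitian case

Now $H$ may come from any splitting.

**Definition 2.** For $u\in\mathbb R^n$ with all $u_j>0$, we write $\|x\|_{1,u}=\sum_ju_j|x_j|$. The *weighted column sums* of $H$ are

$$\rho_j=\frac1{u_j}\sum_iu_i|h_{ij}|,\qquad\text{so that}\qquad\|He_j\|_{1,u}=\rho_ju_j .$$

Here is the main theorem, [6, Theorem 4].

**Theorem 3.** *Suppose that $\rho_j<1$ for all $j$. Put $\gamma_j=(1-\rho_j)^{-1}$ and $\alpha_{\rm opt}=1/\sum_j\gamma_j$.*

*(i) The iterates of Algorithm 1 satisfy*

$$\mathbb E\big(\|\hat r^k\|_{1,u}\big)\le(1-\alpha^{\rm ra})^k\,\|\hat r^0\|_{1,u},\qquad\text{where }\ \alpha^{\rm ra}=\min_j\frac{p_j}{\gamma_j} .$$

*The largest value of $\alpha^{\rm ra}$ is $\alpha_{\rm opt}$, attained for $p_j=\gamma_j/\sum_\ell\gamma_\ell$.*

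*(ii) The iterates of Algorithm 2 with rule (4) satisfy*

$$\|\hat r^k\|_{1,u}\le(1-\alpha^{\rm gr})^k\,\|\hat r^0\|_{1,u},\qquad\text{where }\ \alpha^{\rm gr}=\min_j\frac{\pi_j}{\gamma_j},\quad\pi_j=\frac{u_j/\beta_j}{\sum_\ell u_\ell/\beta_\ell} .$$

*The largest value of $\alpha^{\rm gr}$ is $\alpha_{\rm opt}$, attained for $\beta_j=u_j/\gamma_j$.*

*Proof.* Let $q=p$ in (i) and $q=\pi$ in (ii), and let $\alpha=\min_jq_j/\gamma_j\in(0,1]$. Given $x^k$, write $\hat r=\hat r^k$ and give index $j$ the score $s_j=u_j|\hat r_j|/q_j$. The mean score $\sum_jq_js_j$ is $\|\hat r\|_{1,u}$.

By (2), relaxing component $i$ gives $\hat r^{k+1}=(\hat r-\hat r_ie_i)+\hat r_iHe_i$. Hence, by the triangle inequality,

$$\|\hat r^{k+1}\|_{1,u}\le\big(\|\hat r\|_{1,u}-u_i|\hat r_i|\big)+\rho_iu_i|\hat r_i|=\|\hat r\|_{1,u}-\frac{q_i}{\gamma_i}s_i\le\|\hat r\|_{1,u}-\alpha s_i . \tag{6}$$

In (i), the expected value of $s_i$ is the mean score. In (ii), $s_j$ is proportional to $\beta_j|\hat r_j|$, so $s_i$ is the largest score and hence at least the mean. Thus $\|\hat r^{k+1}\|_{1,u}\le(1-\alpha)\|\hat r^k\|_{1,u}$, in conditional expectation in (i) and always in (ii). Both bounds follow by induction on $k$.

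Summing $\alpha\gamma_j\le q_j$ over $j$ gives $\alpha\le\alpha_{\rm opt}$. Equality holds when $q_j$ is proportional to $\gamma_j$, as it is for both stated choices. ∎

The proof explains why the two optimal bounds agree. The parameters of either method enter only through the probability vector $q$, so there is just one optimization problem.

It also shows that, in general, no pick rule can guarantee more than $\alpha_{\rm opt}$ in a single relaxation. Suppose $H$ has nonnegative entries and $\hat r_j=\gamma_j/u_j$ for all $j$. The triangle inequality in (6) is then an equality, and every index lowers the norm by exactly $1=\alpha_{\rm opt}\|\hat r\|_{1,u}$.

The argument does not depend on linearity or on the components being scalars. Let the $x_j$ be blocks, each with its own norm $|\cdot|$. Replace $Hx+c$ by a map $G$ such that $\|G(x)-G(y)\|_{1,u}\le\rho_j\|x-y\|_{1,u}$ whenever $x$ and $y$ differ only in block $j$. With $\hat r^k=G(x^k)-x^k$ we have

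$$\hat r^{k+1}=\big(G(x^k)-x^{k+1}\big)+\big(G(x^{k+1})-G(x^k)\big).$$

The first term is $\hat r^k$ with block $i$ set to zero. The second has norm at most $\rho_iu_i|\hat r_i^k|$. So (6) and Theorem 3 hold unchanged.

### Example

The last inequality in (6) is what allows the two methods to be treated together. To see this, take $u=\beta=(1,1)^T$ and $p=\pi=(\tfrac12,\tfrac12)^T$, with

$$H=\begin{pmatrix}0&1/4\\3/4&0\end{pmatrix},\qquad\hat r=\begin{pmatrix}8\\4\end{pmatrix}.$$

Relaxing component 1 lowers the norm by $2$, and relaxing component 2 lowers it by $3$. The greedy rule picks component 1, so it does *worse* than the random pick does on average. Part (ii) therefore cannot be obtained from part (i) by comparing the actual decreases.

Here $\alpha=1/8$ and the scores are $16$ and $8$. The weakened decreases $\alpha s_j$ are $2$ and $1$. The greedy rule picks the larger of these, and their mean is exactly the required $\alpha\|\hat r\|_{1,u}=3/2$.

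## 4 Gauss-Seidel and Gauss-Southwell relaxations for H-matrices

**Definition 4** (see [3])**.** The *comparison matrix* of $A=D-B$ is $\langle A\rangle=|D|-|B|$, with absolute values taken entrywise. We call $A$ an *H-matrix* if $\langle A\rangle$ has an entrywise nonnegative inverse.

Every H-matrix admits a vector $u>0$ with $u^T\langle A\rangle>0$, for instance $u^T=(1,\dots,1)\langle A\rangle^{-1}$. The condition $u^T\langle A\rangle>0$ says that

$$\sigma_j:=\frac1{u_j|a_{jj}|}\sum_{i\ne j}u_i|a_{ij}|<1,\qquad j=1,\dots,n. \tag{7}$$

**Theorem 5.** *Let $u>0$ satisfy (7), and let $H=H_\omega$ with $0<\omega<2/(1+\max_j\sigma_j)$. Put $\gamma_j=(1-|1-\omega|-\omega\sigma_j)^{-1}$. With these $\gamma_j$, all conclusions of Theorem 3 hold with $r^k$ in place of $\hat r^k$ and rule (3) in place of rule (4).*

*Proof.* Put $v_j=u_j|a_{jj}|/\omega$ and $\beta_j'=\beta_j|a_{jj}|/\omega$. By (5),

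$$\|\hat r^k\|_{1,v}=\|r^k\|_{1,u},\qquad\beta_j'|\hat r_j^k|=\beta_j|r_j^k|,\qquad v_j/\beta_j'=u_j/\beta_j .$$

The $v$-weighted column sums of $H_\omega$ are $|1-\omega|+\omega\sigma_j$, and these are less than 1 for the stated $\omega$. Now apply Theorem 3 with $v$ and $\beta'$. ∎

For $\omega=1$ the optimal greedy rule maximizes $(1-\sigma_j)u_j|r_j^k|$, and Theorem 5 is a corrected form of [6, Theorem 12]. The statement there uses the $u$-weighted column sums $\rho_j$ of $D^{-1}B$. The computation in its proof produces the $\sigma_j$, which are the $u$-weighted column sums of $BD^{-1}$. The pick rule there also carries a factor $1/|a_{jj}|$, which has to be dropped.

Similarly, in [6, Theorem 11] the assertion $\rho_j<1$ has to be made a hypothesis. The remaining assertions of that theorem are then Theorem 3 for $H=D^{-1}B$. These changes are immaterial when all $|a_{jj}|$ are equal, and they do not affect [6, Theorem 4].

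### Example

The following matrices show that the changes are needed. Let $\omega=1$, $u=(1,1)^T$ and

$$A_1=\begin{pmatrix}1&-2\\0&3\end{pmatrix},\qquad A_2=\begin{pmatrix}4&-1\\0&2\end{pmatrix}.$$

Both satisfy (7). For $A_1$ we have $\sigma_2=2/3$ but $\rho_2=2$, so (7) does not imply $\rho_j<1$.

For $A_2$ we have $\rho_1=\sigma_1=0$, $\rho_2=1/4$ and $\sigma_2=1/2$. With $p=(\tfrac12,\tfrac12)^T$ and $r^0=e_2$, the residual $r^1$ is $e_2$ or $\tfrac12e_1$ with equal probability. Hence $\mathbb E(\|r^1\|_{1,u})=3/4$. This equals the bound of Theorem 5 and exceeds the value $5/8$ obtained from the $\rho_j$.

## 5 Conclusion

The randomized and the greedy bounds of Frommer and Szyld both follow from inequality (6), whose last term involves a score with mean equal to the residual norm. One summation then yields the optimal probabilities and the optimal greedy weights together. The same scheme proves the hpd theorem, carries over to block and nonlinear relaxations, and gives the H-matrix bounds without a further estimate.
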